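# A Fast Algorithm for Quadrature by Expansion of Arbitrary Order in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature by Expansion (QBX) evaluates a layer potential through local expansions of order $q$ in disks that contain no sources. The fast algorithms in use spend at least $q$ operations on each disk. We ask whether this price is necessary. For the Laplace single and double layer potentials in the plane, we evaluate QBX sums with $N$ sources and targets to tolerance $\varepsilon$ in $O(DNL^2\log^4(2+q/L))$ operations, where $L=\log(q/\varepsilon)$. A precomputation, independent of the density, costs more only by logarithmic factors. The factor $D$ is $O(1)$ if the expansion radii belong to a fixed geometric sequence, or if $q=O(\log(1/\varepsilon))$. It is $O(q^{1/4})$ for every arrangement of sources and source-free disks. Significands of $O(\log(Nq/\varepsilon))$ bits suffice for the evaluation. We also show that an exponent below $1/4$ would speed up nonuniform Fourier sums.

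## 1 Introduction

Integral equation solvers for the planar Laplace equation repeatedly evaluate the layer potentials

$$
\mathcal S\mu(x)=-\frac1{2\pi}\int_\Gamma\mu(y)\log|y-x|\,ds(y),\qquad
\mathcal D\mu(x)=-\frac1{2\pi}\int_\Gamma\mu(y)\,\partial_{n(y)}\log|y-x|\,ds(y)
$$

on or near a curve $\Gamma$. Quadrature by Expansion [6, 11] avoids the singularity by expanding the potential to order $q$ about a center off the curve, computing the coefficients with a smooth quadrature rule, and summing the expansion at $x$.

Rachh, Klöckner and O'Neil [15] accelerated QBX with the Fast Multipole Method (FMM) [7], raising the FMM order above $q$ by an empirically chosen amount. Wala and Klöckner [17] obtained error bounds by treating each expansion disk as a target with extent, confined to a box of comparable size. Their algorithm, GIGAQBX, was extended to three dimensions in [18], and error bounds independent of $q$ were proved in [20]. Target-specific expansions [16, 19] reduce a direct interaction in three dimensions to $O(q)$ operations, which is also its cost in the plane.

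Confinement leaves the sources near a disk to be summed directly. The cost bound of [17, Section 4.6] therefore contains a term $N_CM_Cq$, where $N_C$ is the number of centers and $M_C$ is the mean number of sources within a fixed number of radii of a center. It reduces to $O(N\log^2(1/\varepsilon))$ when $q=O(\log(1/\varepsilon))$, $M_C=O(1)$, and the tree is level-restricted with $O(N)$ boxes. However, $M_C$ grows with the ratio of expansion radius to node spacing, and it can be of order $N$ on a mesh graded dyadically toward a point.

The desired output is one number per target, whatever the order. It is thus natural to ask: *does the cost of a target with extent have to grow in proportion to its order, or to the number of sources around it?*

We show that in the plane it does not. Assuming only that no source lies inside an expansion disk, we evaluate the QBX sums, after a precomputation, in

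$$
O\big(DNL^2\log^4\Lambda\big)\ \text{operations},\qquad L=\log\frac q\varepsilon,\quad \Lambda=2+\frac qL,\quad D\le\min\{\nu,\Lambda^{1/4}\}.
$$

Here $\nu$ counts the distinct radii among disks of nearly the same size and position (Section 2.1). If all radii are powers of two, for example, the cost per particle is polylogarithmic in $q$ on every geometry. For $q=O(\log(1/\varepsilon))$ we recover the bound of [17] without its assumptions on $M_C$ and the tree.

The method replaces the direct interactions by a butterfly algorithm, a scheme due to Michielssen and Boag [14], developed in [4, 21] and analyzed in [2, 12]. Our kernel both oscillates and decays, and we discard its negligible parts. Related uses of decay appear in the Fourier–Laplace transform of Kunis and Melzer [13] and the polynomial evaluation of Imbach and Moroz [9]. The far field combines the confinement idea of [17] with the pair count of Callahan and Kosaraju [3].

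The main new ingredient is Lemma 4. The usual cost bound for a butterfly is at least proportional to the bandwidth, which here is $q$. The lemma uses the emptiness of the disks to bound the surviving part of the butterfly in terms of the number of particles instead.

As in [17], we study the acceleration error, meaning the difference from unaccelerated QBX. The truncation and quadrature errors of QBX itself are unaffected.

## 2 Overview and Motivation

### 2.1 The QBX Sum

Identify $\mathbb R^2$ with $\mathbb C$. After quadrature, a layer potential is generated by sources $s_j$ carrying charges $w_j\in\mathbb R$ and dipoles $d_j\in\mathbb C$. A *target* consists of a center $c_i$, a radius $r_i>0$ and an evaluation point $x_i$. Let $N$ be the total number of sources and targets. Our standing assumption is

$$
|x_i-c_i|\le r_i\le|s_j-c_i|\qquad\text{for all }i,j. \tag{1}
$$

Sources may lie on the boundary of a disk, and $x_i$ may coincide with a source. Define

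$$
\zeta_i(y)=\frac{x_i-c_i}{y-c_i},\qquad
\Phi_i(y)=\log(y-c_i)-\sum_{n=1}^q\frac{\zeta_i(y)^n}{n},\qquad
J_j[F]=w_jF(s_j)+d_jF'(s_j).
$$

Thus $\Phi_i(y)$ is the order-$q$ Taylor polynomial of $\xi\mapsto\log(y-\xi)$ about $c_i$, evaluated at $x_i$. The QBX sums are

$$
u_i=\operatorname{Re}\sum_jJ_j[\Phi_i]. \tag{2}
$$

Branches of the logarithm are immaterial, since $\operatorname{Re}J_j$ annihilates imaginary constants. Throughout, $q\ge1$ and $0<\varepsilon\le1/3$, and $L$ and $\Lambda$ are as in the introduction. Implied constants are absolute unless stated otherwise.

A *square* is a half-open dyadic square $B$, with side length $|B|$ and center $z_B$. Let $\ell_i$ be the power of two with $16\ell_i<r_i\le32\ell_i$. The *home square* of target $i$ is the square of side $\ell_i$ containing $c_i$. Let $N_Q$ be the number of distinct home squares, and let $\nu$ be the largest number of distinct radii among targets with a common home square. Set

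$$
D=\min\Big\{\nu,\ 1+\frac{\Lambda N_Q}{N},\ \Lambda^{1/4}\Big\}. \tag{3}
$$

### 2.2 The QBX Remainder as a Modulated Kernel

Put $y_t=c_i+t(x_i-c_i)$. Integrating a finite geometric series shows that, off the segment $[c_i,x_i]$,

$$
\Phi_i(y)=\log(y-x_i)+R_i(y),\qquad R_i=a_i\,\zeta_i^{\,q},\qquad
a_i(y)=(x_i-c_i)\int_0^1\frac{t^q\,dt}{y-y_t}. \tag{4}
$$

This formula suggests the algorithm. Away from $x_i$, the logarithm and the amplitude $a_i$ are smooth on the sources. The difficulty is the factor $(y-c_i)^{-q}$, which oscillates $q$ times around the disk. On a source square of side $\beta$, however, the factors belonging to two centers have a slowly varying ratio if the centers are within about $r_i^2/(q\beta)$ of each other. Those centers can share a multipole expansion in which the sources are weighted by a common oscillatory factor.

Forming all such expansions would be too expensive. Since $\zeta_i^q$ decays rapidly outside the disk, we need only those for which some source nearly touches some disk. The next section estimates their accuracy and their number.

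## 3 Analysis of Modulated Expansions

### 3.1 Analytical Preliminaries

Let $m$ be the least positive integer with $2^m\ge mq/L$, and put $\eta=2^{-m}$. Then

$$
q\eta\le\frac Lm,\qquad 2^m\le2m\Lambda,\qquad\text{and}\qquad q\eta\ge\frac L{2m}\ \text{ if }m>1. \tag{5}
$$

In particular $m=O(\log\Lambda)=O(L)$.

For a power series $F=\sum_nf_n\big((y-z_B)/|B|\big)^n$, let $\|F\|_B=\sum_n|f_n|$, and let $T_BF$ be its truncation to degree $p$. Put $\theta=4/5$. The norm is submultiplicative, $T_B$ does not increase it, and

$$
\|F\|_{B'}\le\|F\|_B\quad(B'\subseteq B),\qquad
|F(y)-T_BF(y)|\le\theta^{p+1}\|F\|_B\quad(|y-z_B|\le\theta|B|). \tag{6}
$$

The first inequality holds because $|z_B-z_{B'}|\le(|B|-|B'|)/\sqrt2$.

**Definition (Block).** A *block* consists of two unit squares $Q$ and $W$, a nonempty set of targets with centers in $Q$ and radii in $(16,32]$, and a nonempty set of sources in $W$. We require (1), and $|z-y|\le260$ for all $z\in Q$ and $y\in W$.

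A *pair of level $k$*, for $0\le k\le m$, is a pair of squares $(A,B)$ such that $A\subseteq Q$ has side $2^{-k}$ and contains a center of the block, and $B\subseteq W$ has side $2^k\eta$ and contains a source of the block.

Every pair has $|A||B|=\eta$. By (1), $|z-y|\ge16-2\sqrt2>13$ for $z\in Q$ and $y\in W$. We fix a block for the rest of this section and write $E_A(y)=(y-z_A)^{-q}$.

### 3.2 Error Estimates for Chains of Modulations

**Lemma 1 (Slowly varying factors).** *Let $B\subseteq W$ be a square and let $z,z'\in Q$. Suppose that $G$ is a constant multiple of either*

*(a) $(y-z)^{-n}$, where $1\le n\le q$ and $|B|=\eta$, or*

*(b) $\big((y-z')/(y-z)\big)^q$, where $|z-z'|\,|B|\le\eta$.*

*Then $\|G\|_B\le e^{q\eta}|G(y)|$ whenever $|y-z_B|\le|B|$.*

*Proof.* Assume $G\ne0$, and write $G=G(z_B)e^\psi$ with $\psi(z_B)=0$. In the two cases,

$$
\psi=-n\log\Big(1+\frac{y-z_B}{z_B-z}\Big),\qquad
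\psi=q\int_{z'}^z\Big(\frac1{y-t}-\frac1{z_B-t}\Big)dt .
$$

Expand in powers of $y-z_B$ and use $|z_B-t|>13$ for $t\in Q$. In both cases $\|\psi\|_B\le q\eta/12$. Hence $\|G\|_B\le|G(z_B)|e^{\|\psi\|_B}\le|G(y)|e^{2\|\psi\|_B}$. ∎

**Lemma 2 (The amplitude).** *If $B\subseteq W$ contains a source and $\operatorname{dist}(x_i,B)\ge4|B|$, then $|z_B-y_t|\ge\frac54|B|$ for $0\le t\le1$, and $\|a_i\|_B\le128/|B|$.*

*Proof.* Let $s\in B$ be a source. By (1),

$$
|s-y_t|\ge|s-c_i|-t|x_i-c_i|\ge|x_i-y_t|.
$$

Thus $4|B|\le|s-x_i|\le2|s-y_t|$, and $|z_B-y_t|\ge(2-1/\sqrt2)|B|\ge\frac54|B|$. It follows that $\|1/(y-y_t)\|_B\le4/|B|$. Insert this and $|x_i-c_i|\le32$ in (4). ∎

Fix a target $i$ and a source $s$. Let $(A_l,B_l)$ be the pair of level $l$ with $c_i\in A_l$ and $s\in B_l$. For a given level $k$, put $B_{-1}=B_0$ and

$$
G_k=\zeta_i^{\,q}/E_{A_k},\qquad G_l=E_{A_{l+1}}/E_{A_l}\quad(0\le l<k),\qquad G_{-1}=E_Q .
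$$

The product of these factors is $\zeta_i^q$. The algorithm will multiply by them one at a time, truncating after each step:

$$
F_{k+1}=a_i,\qquad F_l=T_{B_l}(F_{l+1}G_l)\quad(l=k,\dots,-1). \tag{7}
$$

**Lemma 3 (Truncating a chain of modulations).** *Suppose that $\operatorname{dist}(x_i,B_k)\ge4|B_k|$ and $|y-s|\le\eta/20$. Then*

$$
\prod_{l=-1}^k\|G_l\|_{B_l}\le e^{3L}|\zeta_i(s)|^q,\qquad
|F_{-1}(y)-R_i(y)|\le(m+2)\,\theta^{p+1}e^{3L}\|a_i\|_{B_k}.
$$

*Proof.* Lemma 1(a) applies to $G_{-1}$. Lemma 1(b) applies to $G_l$ on $B_l$ for $l\ge0$, since the two points involved lie within $|A_l|$ of each other. Evaluating these bounds at $s$ and using $(m+2)q\eta\le3L$ gives the first claim.

For the second, write

$$
F_{-1}(y)-R_i(y)=\sum_{l=-1}^k\big(F_l-F_{l+1}G_l\big)(y)\prod_{l'<l}G_{l'}(y).
$$

By (6) and induction, $\|F_{l+1}G_l\|_{B_l}\le\|a_i\|_{B_k}\prod_{l'\ge l}\|G_{l'}\|_{B_{l'}}$. Moreover $|y-z_{B_l}|\le\theta|B_l|$ for every $l$. Each summand is therefore at most $\theta^{p+1}\|a_i\|_{B_k}\prod_{l'}\|G_{l'}\|_{B_{l'}}$ in modulus. Apply the first claim and $|\zeta_i(s)|\le1$. ∎

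### 3.3 Counting Nearly Tangent Pairs

We measure the gap between a point and a disk by

$$
\gamma_i(y)=\tfrac12\big(|y-c_i|^2-r_i^2\big),
$$

which is nonnegative at every source. Call $(i,s)$ a *$\delta$-contact* if $s$ is a source with $\gamma_i(s)\le\delta$. A pair $(A,B)$ is *$\delta$-tight* if there is a $\delta$-contact $(i,s)$ with $c_i\in A$ and $s\in B$.

**Lemma 4 (Few pairs are tight).** *Suppose that the block has $n$ targets, with at most $\nu$ distinct radii, and $n'$ sources. For $K\ge1$, the number of $K\eta$-tight pairs of any one level is*

$$
O\Big(\min\big\{K^2n+\nu n',\ \ K^2n+K/\eta,\ \ \eta^{-1/4}(K^2n+n')\big\}\Big).
$$

*Proof.* Let $\alpha=|A|$ and $\beta=|B|$ be the side lengths at this level, and put $\delta=K\alpha\beta$. Choose orthonormal coordinates in which $z_Q-z_W$ points along the positive second axis. Subscripts $1$ and $2$ denote these coordinates. Then

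$$
|(z-y)_1|\le\sqrt2,\qquad (z-y)_2\ge13\qquad(z\in Q,\ y\in W). \tag{8}
$$

We will use the identity

$$
\gamma_i(s)-\gamma_i(s')=\tfrac12|s-s'|^2-\langle s-s',c_i-s'\rangle
=\Big\langle s'-s,\ c_i-\frac{s+s'}2\Big\rangle . \tag{9}
$$

*Step 1: Sources in contacts lie near a graph.* If $(i,s')$ is a contact, the left side of (9) is at least $-\delta$ for every source $s$. By (8), $(s-s')_2\le(\delta+\sqrt2|(s-s')_1|)/13$. If both $s$ and $s'$ occur in contacts, the same bound holds for $|(s-s')_2|$ by symmetry.

Within a vertical strip of width $\beta$, the sources occurring in contacts therefore lie in a rectangle of height $O(K\beta)$, and so in $O(K)$ squares $B$. Since $O(1/\beta)$ strips cover $W$, the number of squares $B$ occurring in tight pairs is

$$
O(\min\{n',K/\beta\}). \tag{10}
$$

*Step 2: Outer contacts.* Fix $t\ge1$ and put $\sigma=2tK\beta$. Call a contact $(i,s)$ *inner* if there are contacts $(i,s^+)$ and $(i,s^-)$ with $\pm(s^\pm-s)_1\ge2\sigma$, and *outer* otherwise.

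In an outer contact, the first coordinate of $s$ is within $2\sigma$ of the largest or smallest first coordinate of a source in contact with $i$. For fixed $i$, these sources lie in $O(tK)$ strips of width $\beta$. By Step 1, outer contacts account for $O(tK^2n)$ pairs.

*Step 3: Inner contacts.* Fix a square $B$ containing the source of an inner contact. Such a contact can exist only if $4\sigma\le\sqrt2$, so $\delta\le\alpha$. Among the inner contacts with source in $B$, choose $(i,s)$ for which the second coordinate of $c_i$ is least, and let $s^\pm$ be as above. Let $(i',s')$ be any inner contact with $s'\in B$. Put $g=c_i-s'$ and write

$$
c_{i'}-c_i=ag+be_1,
$$

where $e_1$ is the first coordinate vector. By the choice of $i$ and (8), $0\le a\le1$.

Since $|s-s'|\le\sqrt2\beta\le\sigma$, one of the two vectors $\tau=s^\pm-s'$ satisfies $|\tau_1|\ge\sigma$ and $b\tau_1\ge0$. Applying (9) to $i$ and to $i'$ gives

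$$
\tfrac12|\tau|^2-\langle\tau,g\rangle\le\delta-\gamma_i(s'),\qquad
\tfrac12|\tau|^2-\langle\tau,g\rangle-\langle\tau,c_{i'}-c_i\rangle\ge-\delta .
$$

Hence $\langle\tau,g\rangle\ge\frac12\sigma^2-\delta$ and $a\langle\tau,g\rangle+b\tau_1\le2\delta-\gamma_i(s')$. Together these yield

$$
\tfrac12a\sigma^2+|b|\sigma+\gamma_i(s')\le3\delta .
$$

All three terms are nonnegative, so

$$
a\le\frac{2\alpha}{t^2\beta},\qquad |b|\le2\alpha,\qquad \gamma_i(s')\le3\alpha. \tag{11}
$$

In particular $a|s-s'|\le3\alpha$, and

$$
\big|c_{i'}-c_i-a(c_i-s)\big|\le5\alpha. \tag{12}
$$

All these centers $c_{i'}$ thus lie within $5\alpha$ of a single segment of length $O(\min\{1,\alpha/(t^2\beta)\})$. They occupy

$$
O\big(1+\min\{1/\alpha,\ 1/(t^2\beta)\}\big) \tag{13}
$$

squares $A$.

They also occupy only $O(\nu)$ squares. Indeed, (11) gives $|g|=r_i+O(\alpha)$, and $0\le\gamma_{i'}(s')\le\alpha$ gives

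$$
r_{i'}=|(1+a)g+be_1|+O(\alpha)=(1+a)r_i+O(\alpha).
$$

The radius $r_{i'}$ therefore determines $a$ to within $O(\alpha)$, and by (12) it determines $c_{i'}$ to within $O(\alpha)$.

*Step 4: Summation.* With $t=1$, the count $O(\nu)$ and (10) give the first bound, while (13) and (10) give the second. With $t=\eta^{-1/4}$, the minimum in (13) is at most the geometric mean $1/(t\sqrt\eta)=t$, which gives the third. ∎

## 4 The Algorithm

### 4.1 Choice of Parameters

We take $p=\lceil C_1L\rceil$ and $K=C_2m$. The absolute constants $C_1$ and $C_2$ are fixed in the proof of Theorem 6.

### 4.2 Interaction Lists

For a square $b$, let $\mathcal N(b)$ be the union of the $9\times9$ array of squares of side $|b|$ centered on $b$. Let $V(b)$ consist of the squares of side $|b|$ that lie in $\mathcal N(\operatorname{parent}(b))$ but not in $\mathcal N(b)$. Write $b_i(h)$ for the square of side $h$ containing $x_i$. With $\ell_i$ as the unit of length, the following lists partition the plane.

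- The **near list** consists of the 81 squares of side $\eta$ in $\mathcal N(b_i(\eta))$.
- The **middle list** consists of $V(b_i(h))$ for $h=\eta,2\eta,\dots,\frac12$, together with the unit squares in $\mathcal N(b_i(32))\setminus\mathcal N(b_i(1))$. It has $O(m)$ members.
- The **far list** consists of $V(b_i(h))$ for $h=32,64,\dots$.

Squares without sources are dropped. Every square $B$ in the middle or far list satisfies $\operatorname{dist}(x_i,B)\ge4|B|$. We call $(b,B)$ a *far pair* if $b$ contains an evaluation point and $B\in V(b)$ contains a source.

Let $Q$ be a home square. Let $W$ be a square of the same size that contains a source and lies in $\mathcal N(b_i(32\ell_i))$ for some target $i$ with home $Q$. The targets with home $Q$ and the sources in $W$ then form a block, in units of $|Q|$, because $160\sqrt2+32+\sqrt2<260$. Each home square gives rise to $O(1)$ blocks.

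In each block, choose one *representative* source from each occupied square of side $\eta$. From now on, tightness refers to the block with only these sources. For a pair $(A,B)$, define

$$
\widehat\gamma(A,B)=\min_{c_i\in A}\gamma_i(z_B)+\tfrac12\min_{s\in B}\big(|s-z_A|^2-|z_B-z_A|^2\big),
$$

where $i$ ranges over targets of the block and $s$ over representatives.

We select pairs level by level. Every pair of level $0$ is a *candidate*. A pair $(A,B)$ of higher level is a candidate if $(A^+,B')$ was kept for some child $B'$ of $B$, where $A^+$ is the parent of $A$. A candidate is *kept* if $\widehat\gamma(A,B)\le(K+\frac12)\eta$.

**Lemma 5 (Selection of pairs).** *Every $K\eta$-tight pair is kept, and every kept pair is $(K+1)\eta$-tight.*

*Proof.* We have

$$
\gamma_i(s)=\gamma_i(z_B)+\tfrac12\big(|s-z_A|^2-|z_B-z_A|^2\big)-\langle c_i-z_A,s-z_B\rangle,
$$

and the last term has modulus at most $\eta/2$. Thus $\widehat\gamma(A,B)$ is within $\eta/2$ of the least gap in the pair. A contact witnessing the tightness of $(A,B)$ also witnesses that of some $(A^+,B')$. By induction on the level, every $K\eta$-tight pair is a candidate and is kept. ∎

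### 4.3 Formal Statement of the Algorithm

**Stage 1: Precompute.** Construct the lists, blocks and kept pairs, and the coefficients of the linear maps below. This stage does not involve $w_j$ or $d_j$.

**Stage 2: Form multipoles.** For each square $B$ that occurs in a list, a far pair, or a pair of level $0$, form

$$
M_B[F]=\sum_{s_j\in B}J_j[F]\qquad(\deg F\le p).
$$

This functional is stored through its values on the powers of $(y-z_B)/|B|$. Each source contributes to the smallest of these squares containing it. Each square passes its moments, exactly, to the smallest one that properly contains it.

**Stage 3: Evaluate the far field.** For each far pair $(b,B)$, apply $M_B$ in the variable $y$ to

$$
\log(z_B-z_b)-\sum_{n=1}^p\frac1n\left(\frac{(\xi-z_b)-(y-z_B)}{z_B-z_b}\right)^n, \tag{14}
$$

obtaining a polynomial in $\xi$. Accumulate these polynomials downward through the family consisting of the squares $b$ and $b_i(32\ell_i)$, ordered by inclusion. Re-expand the polynomial of $b_i(32\ell_i)$ about $c_i$, discard the terms of degree above $q$, and evaluate at $x_i$. Call the result $U_i$.

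**Stage 4: Form modulated multipoles.** In each block, for the kept pairs in order of increasing level, form

$$
M_{Q,B}[F]=M_B\big[T_B(FE_Q)\big],\qquad
M_{A,B}[F]=\sum_{B'\text{ child of }B}M_{A^+,B'}\big[T_{B'}(FE_A/E_{A^+})\big].
$$

The first formula is for level $0$ and the second for higher levels. The functional of any pair that is not kept is zero.

**Stage 5: Evaluate at the targets.** Return

$$
\tilde u_i=\operatorname{Re}\Big(U_i+\sum_{B\text{ near}}M_B[T_B\Phi_i]
+\sum_{B\text{ middle}}\big(M_B[T_B\log(\cdot-x_i)]+M_{A,B}[T_B(R_i/E_A)]\big)\Big).
$$

In the last sum, $(A,B)$ is the pair with $c_i\in A$ in the block that contains target $i$ and the square $B$.

### 4.4 Accuracy of the Computed Sums

**Theorem 6.** *The absolute constants $C_1$ and $C_2$ can be chosen so that, for every input satisfying (1) and every target,*

$$
|\tilde u_i-u_i|\le\varepsilon\sum_j\Big(|w_j|+\frac{|d_j|}{r_i}\Big).
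$$

*Proof.* Fix $i$ and take $\ell_i$ as the unit of length. This changes the kernel by a constant, which the algorithm reproduces exactly. By linearity, $\tilde u_i=\operatorname{Re}\sum_jJ_j[\tilde\Phi_{ij}]$ for certain polynomials $\tilde\Phi_{ij}$. We estimate $\tilde\Phi_{ij}-\Phi_i$ on the disk $|y-s_j|\le\eta/20$. Let $B$ be the list square containing $s_j$, so that $|y-z_B|\le\theta|B|$.

*Far list.* Here $h=|B|\ge r_i$. Expression (14) is a truncated series for $\log(y-\xi)$. Expand its $n$-th power in powers of $\xi-c_i$, discard those above degree $q$, and set $\xi=x_i$. The result has modulus at most

$$
\left(\frac{|c_i-z_b|+|x_i-c_i|+|y-z_B|}{|z_B-z_b|}\right)^n
\le\left(\frac{h/\sqrt2+2h+\theta h}{5h}\right)^n\le\theta^n .
$$

Summing over $n>p$, the error is at most $5\theta^{p+1}$.

*Near list.* Lemma 1(a), evaluated at $s_j$, gives $\|\zeta_i^n\|_B\le e^L$ for $n\le q$. Hence $\|\Phi_i-\log(z_B-c_i)\|_B\le1+qe^L$. By (6), the error is at most $(1+qe^L)\theta^{p+1}$.

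*Middle list.* The logarithm in (4) is approximated to within $\theta^{p+1}$, because its nonconstant part has norm at most $1$. If all the pairs $(A_l,B_l)$ of Section 3.2 up to the level of $B$ are kept, then Stages 4 and 5 replace $R_i$ by the polynomial $F_{-1}$ of (7). By Lemmas 2 and 3, the error is at most $128(m+2)2^me^{3L}\theta^{p+1}$.

Otherwise they replace $R_i$ by zero. By Lemma 5, the representative of $B_0$ then has gap greater than $K\eta$. Its gap differs from $\gamma_i(s_j)$ by at most $260\sqrt2\,\eta$. Taking $C_2>2\cdot260^2$, we obtain $\gamma_i(s_j)>K\eta/2$. This is impossible for $m=1$, since all gaps in a block are at most $260^2/2$. For $m>1$, (5) gives

$$
|\zeta_i(s_j)|^q\le\Big(1-\frac{2\gamma_i(s_j)}{|s_j-c_i|^2}\Big)^{q/2}
\le e^{-q\gamma_i(s_j)/260^2}\le e^{-C_2L/520^2}.
$$

Lemma 2 and the first claim of Lemma 3 now yield $|R_i(y)|\le128\cdot2^me^{3L}e^{-C_2L/520^2}$.

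Since $m=O(L)$ and $q\le e^L$, the error in every case is at most

$$
e^{C_0L}\big(\theta^p+e^{-C_2L/520^2}\big),
$$

where $C_0$ does not depend on $C_1$ or $C_2$. By Cauchy's estimate, the derivative of the error at $s_j$ is at most $20\cdot2^m$ times this bound. For large $C_1$ and $C_2$, both bounds are below $e^{-L}/32\le\varepsilon/32$. As $r_i\le32$, the theorem follows. ∎

An operation count would mean little if the evaluation required of order $q$ digits. The next statement excludes this.

**Proposition 7.** *Suppose that Stages 2–5 are run in floating-point arithmetic, with correctly rounded coefficients and without overflow or underflow. Then significands of $O(L+\log N)$ bits keep the rounding error in $\tilde u_i$ below $\varepsilon H_i$, where*

$$
H_i=\sum_j\Big(|w_j|\big(1+\big|\log|s_j-c_i|\big|\big)+\frac{|d_j|}{r_i}\Big).
$$

*Proof.* These stages form a sequence of $(Ne^L)^{O(1)}$ additions and multiplications by fixed coefficients. Each rounding multiplies a term by $1+O(\mathbf u)$, where $\mathbf u$ is the unit roundoff. It therefore suffices to show that the output is at most $e^{O(L)}H_i$ when every input and coefficient is replaced by its modulus.

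This replacement turns a displacement accumulated through nested squares into the length of the corresponding polygonal path. A path from $z_B$ through centers of nested squares to a point of the last square has length at most $|B|/\sqrt2$. Hence the moments of $B$ are at most $\sum_{s_j\in B}(|w_j|+p|d_j|/|B|)$, and the termwise far-list estimate in the preceding proof remains valid.

The logarithmic constant terms multiply only the charges, and have modulus at most $|\log|s_j-c_i||+O(m)$. The other coefficients applied to $M_B$ in Stage 5 have $\ell^1$ norm $e^{O(L)}$.

Finally, the matrix of $F\mapsto T_{B_l}(FG_l)$ has $\ell^1$ operator norm at most $\|G_l\|_{B_l}$, and taking moduli preserves this norm. By Lemmas 2 and 3, each chain of modulated multipoles contributes a factor $e^{O(L)}$. All squares whose moments are used directly for target $i$ have side at least $\eta r_i/32$, and the claim follows. ∎

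### 4.5 Complexity

We count arithmetic operations. In Stage 1 we also allow comparisons, $\exp$, $\log$, the floor function, and the constant-time operations on dyadic squares customary for compressed quadtrees. We use three standard facts about $n$ points, squares or disks in the plane. Each construction takes $O(n\log n)$ operations.

- **(F1)** One can list $O(n)$ pairs $(x',s')$ of the points so that any two distinct points $x,s$ satisfy $|x-x'|,|s-s'|\le|x'-s'|/4$ for some listed pair [3].
- **(F2)** A compressed quadtree finds a point in a given square, or reports that there is none, in $O(\log n)$ operations. It also arranges $n$ given squares by inclusion [8, Chapter 2].
- **(F3)** A power diagram with a point location structure returns $\min_i(|y-c_i|^2-r_i^2)$ for a given $y$ in $O(\log n)$ operations [1, 10]. Nearest-neighbor search is the case of equal radii.

**Lemma 8.** *There are $O(N)$ far pairs. Summed over all blocks, the number of targets is $O(N)$ and the number of representatives is $O(mN)$.*

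*Proof.* A far pair of side $h$ contains an evaluation point $x$ and a source $s$ with $4h\le|x-s|\le15h$. The listed pair supplied by (F1) determines $h$ up to a constant factor and both squares up to a displacement $O(h)$. Each listed pair thus accounts for $O(1)$ far pairs. The second claim holds because each target belongs to $O(1)$ blocks.

For the third, choose maximal $h$-separated subsets $S_h$ of the sources, for $h\in2^{\mathbb Z}$, such that $S_{2h}\subseteq S_h$. Consider a block with $|W|=\ell$. Each occupied square of side $\eta\ell$ lies within $\eta\ell$ of a point of $S_{\eta\ell}$, and each such point serves $O(1)$ squares. These points lie within $\ell$ of $W$, so only $O(1)$ of them belong to $S_\ell$. A given source belongs to $S_{\eta\ell}\setminus S_\ell$ for at most $m$ values of $\ell$, and for each value it lies within $\ell$ of $W$ for $O(1)$ blocks. The total is $O(N_Q+mN)$. ∎

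**Theorem 9.** *Let the input satisfy (1), and let $D$ be given by (3).*

*(a) Stages 2–5 take $O(DNL^2\log^4\Lambda)$ operations.*

*(b) Stage 1 can be carried out, to an accuracy that preserves Theorem 6, in $O(DNL^{C}\log N)$ operations, where $C$ is an absolute constant.*

*Proof.* (a) By Lemma 5, we may count kept pairs with Lemma 4, using $K+1=O(m)$ in place of $K$. Sum over the $m+1$ levels and the $O(N_Q)$ blocks, and apply Lemma 8 and (5). The three bounds of Lemma 4 become

$$
O(m^3\nu N),\qquad O\big(m^3(N+\Lambda N_Q)\big),\qquad O(m^4\Lambda^{1/4}N).
$$

There are therefore $O(m^4DN)$ kept pairs. Each translation is a matrix of size $(p+1)\times(p+1)$, which gives the following costs.

| Stage | Work items | Operations |
|---|---|---|
| 2 | $O(mN)$ squares | $O(mNp^2)$ |
| 3 | $O(N)$ far pairs, squares and targets | $O(Np^2)$ |
| 4 | $O(m^4DN)$ kept pairs | $O(m^4DNp^2)$ |
| 5 | $O(m)$ squares per target | $O(mNp)$ |

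(b) The far pairs are found by (F1) and (F2), as in Lemma 8. The other lists and the representatives are found by (F2), descending $m$ levels in each block. Build the structures (F3) for the targets in each $A$ and the representatives in each $B$. Each kept pair produces at most four candidates, and each candidate is tested with two queries.

The translation matrices are obtained by power series arithmetic in $L^{O(1)}$ operations each. It remains to compute $T_B\Phi_i$ for near squares and $T_Ba_i$ for middle squares without summing $q$ terms. By the norm bounds of Lemma 3, it suffices to do so to within $e^{-C'L}$ for a large absolute constant $C'$. We again take $\ell_i=1$.

For a near square, use

$$
\sum_{n=1}^q\frac{\zeta_i^n}{n}=\sum_{n=1}^q\frac1n+\sum_{n=1}^q\binom qn\frac{(\zeta_i-1)^n}{n}.
$$

The harmonic number is computed once, directly if $q=O(L)$ and by the Euler–Maclaurin formula otherwise. Since $\zeta_i-1=(x_i-y)/(y-c_i)$, we have $\|\zeta_i-1\|_B\le8\eta/12$. The $n$-th term of the last sum thus has norm at most $L^n/n!$, and $O(L)$ terms suffice.

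For a middle square, the coefficients of $a_i$ are, up to sign,

$$
(x_i-c_i)\int_0^1t^q\,|B|^n(z_B-y_t)^{-n-1}\,dt,\qquad0\le n\le p.
$$

By Lemma 2, the integrand is analytic and bounded by $e^L/\eta$ within complex distance $\eta/128$ of $[0,1]$. The range $t<1-C''L/q$ contributes at most $e^{-C''L}/\eta$ to the integral, which is negligible for a large constant $C''$. By (5), the rest of $[0,1]$ has length $O(m\eta)$. Gaussian quadrature on $O(m)$ subintervals of length at most $\eta/128$, with $O(L)$ nodes each, gives the required accuracy. ∎

## 5 Consequences

### 5.1 When the Order Costs Only Logarithms

**Corollary 10.** *Under (1), the evaluation takes $O(NL^2\log^4\Lambda)$ operations in each of the following cases, with an implied constant depending on the constants in the hypothesis.*

*(a) All radii belong to $\{\rho^k:k\in\mathbb Z\}$ for a fixed $\rho>1$.*

*(b) The targets are grouped into $O(N/\Lambda)$ panels. On each panel the radii are comparable, and the centers lie within a bounded number of radii of one another.*

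*(c) $q=O(\log(1/\varepsilon))$. In this case the bound is $O(N\log^2(1/\varepsilon))$.*

*Proof.* In the three cases, respectively, $\nu=O(1)$, $N_Q=O(N/\Lambda)$, and $\Lambda=O(1)$. ∎

Condition (a) can be arranged when the centers are placed. A disk whose evaluation point is on its boundary remains source-free when shrunk toward that point, and its radius need change by at most a factor $\rho$. Condition (b) holds for the panel-based placement of [17] when the panels carry at least a constant multiple of $q/L$ nodes each.

### 5.2 The Exponent One Quarter

The dependence on the radii has a concrete origin. Disks tangent to a line at a common point produce different frequencies along that line.

**Proposition 11.** *Let $\Omega\ge2$ and $q=\lceil4\Omega^2\rceil$. Given $n$ points $t_j\in[0,1]$, $n$ frequencies $\omega_k\in[0,\Omega]$, and coefficients $f_j\in\mathbb C$, the sums $\sum_jf_je^{-\mathrm i\omega_kt_j}$ can be obtained to within $\varepsilon\sum_j|f_j|$ from $O(\log(1/\varepsilon))$ QBX problems and $O(n\log(1/\varepsilon)+\log^2(1/\varepsilon))$ further operations. Each problem satisfies (1), has $n$ charges and $n$ targets, has order $q$ or $q-1$, and requires a tolerance of order $\varepsilon/q$.*

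*Proof.* Take

$$
s_j=\frac{t_j}{\sqrt q},\qquad r_k=\frac{\sqrt q}{\sqrt q/2+\omega_k}\in[1,2],\qquad c_k=\mathrm ir_k,\qquad x_k=0.
$$

Then (1) holds and $\zeta_k(s_j)=(1+\mathrm is_j/r_k)^{-1}$. With $\chi(v)=\exp\big(q\log(1+\mathrm iv/\sqrt q)-\mathrm i\sqrt q\,v\big)$, we have

$$
e^{-\mathrm i\omega_kt_j}=e^{\mathrm it_j\sqrt q/2}\,\chi(t_j/r_k)\,\zeta_k(s_j)^q .
$$

Since $q\ge16$, we have $|\chi(v)|\le e^4$ for $|v|\le2$. The $l$-th Taylor coefficient of $\chi$ is therefore at most $e^42^{-l}$ in modulus. Keeping $O(\log(1/\varepsilon))$ terms separates $t_j$ from $r_k$ and leaves that many sums $\sum_jg_j\zeta_k(s_j)^q$ with $|g_j|\le|f_j|$.

Split $g_j$ into real and imaginary parts. For real charges, $q$ times the difference between the QBX sums of orders $q-1$ and $q$ is the real part of such a sum. Rotating $x_k$ about $c_k$ through $\pi/(2q)$ multiplies $\zeta_k^q$ by $\mathrm i$, which yields the imaginary part. ∎

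For $\Omega=n^2$, direct summation and the nonuniform FFT [5] both take about $n^2$ operations. A QBX algorithm for arbitrary radii with total cost $Nq^\kappa\log^{O(1)}(Nq/\varepsilon)$ would take $n^{1+4\kappa}$, up to logarithms. Theorem 9 attains $\kappa=1/4$, and any smaller exponent would beat both Fourier methods by a power of $n$. This is a reduction; we do not claim an unconditional lower bound.

## 6 Conclusions and Future Work

For planar Laplace potentials, a source-free target with extent is nearly as cheap as a point target, provided that nearby disks of similar size use a bounded number of radii. Its order then enters the cost only through logarithms, and the density of the surrounding sources does not enter at all. Arbitrary radii cost at most a further factor $O(q^{1/4})$.

These results are asymptotic. The separation constants were chosen to keep the proofs short, and we have not implemented the method or determined where it overtakes direct near-field evaluation. The analysis also relies on the factorization $\zeta_i^q=(x_i-c_i)^q(y-c_i)^{-q}$, which removes the evaluation point from the oscillatory factor. The three-dimensional kernel does not factor in this way, and the corresponding question there is not settled here.
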